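# On Forwards Prediction Error for Arbitrary Fits of Ordinary and Parabolic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forwards prediction error (FPE) scores a fitted differential equation by solving it forwards from estimated states and comparing the forecasts with the same data that produced the fit. We bound the cost of this reuse under a uniform random design. The model may be wrong, and the competing fits may depend on the data in any way, provided that their parameters and forecasts are bounded.

For analytic ordinary differential equations, the root mean square forecast error of the selected fit exceeds that of the best fit by $O_p(n^{-1/2})$, where $n$ is the expected number of observations per forecast window. For fully observed semilinear parabolic systems on a $d$-dimensional torus, with known or identifiable parameters, we weight lead time $t$ by $t^\beta$. The squared excess is then of order $n^{-2(\beta+1)/(d+2)}$, $n^{-1}\log n$ or $n^{-1}$ according as $\beta$ is below, at or above $d/2$. For a single window these orders are minimax. A steeper weight gives the parametric rate for reaction–diffusion systems whose components are all observed on an arbitrarily small open set.

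## 1 Introduction

This report asks when Forwards Prediction Error can take the place of a hold-out sample. Ellner (2007) proposed FPE for tuning the generalized profiling method of Ramsay, Hooker, Campbell, and Cao (2007), and Morton, Kang, and Henderson (2009) proposed it for splines. One restarts the model from estimated states, runs it for $h$ time units, and adds up the squared forecast errors. The estimated states have already seen the observations being forecast, so the criterion could reward overfitting.

Hooker and Ellner (2010) asked under what conditions minimizing FPE is justified, and whether $h$ can be chosen simply. They obtained consistency with constant $h$ for profiling and gradient matching in an exact ordinary differential equation (ODE). In practice FPE is used because the equation is not believed to be exact (Hooker, Ellner, Roditi, and Earn, 2011; Clairon, 2018), and it is applied to fits that are hard to analyze.

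We show that the guarantee comes from the equation and does not depend on the fitting method. With $h$ fixed, we prove oracle inequalities with leading constant one. They hold for every family of bounded fits, whatever its size and however it depends on the data, and the model need not be correct. For analytic ODEs the remainder is parametric, even with hidden states and unidentifiable parameters.

Our main results concern parabolic systems with periodic boundary conditions, including reaction–diffusion and Navier–Stokes equations, with known or identifiable parameters. A starting state now has infinitely many degrees of freedom with which to fit noise. Under full observation, the usual criterion can prefer a fit whose parameters are wrong by $n^{-1/(d+2)}$ to the truth itself. Only about $t^{-d/2}$ of those degrees of freedom survive to lead time $t$, however. Weighting the errors by $t^\beta$ restores a parametric remainder exactly when $\beta>d/2$.

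We also treat reaction–diffusion systems observed on a small region. When the model is exact, minimizing the weighted criterion over all bounded solutions recovers the whole state at positive times, at the root-$n$ rate. This needs no penalty, no prior and no smoothness of the initial state.

## 2 FPE and Ordinary Differential Equations

We measure time in units of the horizon, so that $h=1$, and use notation that also serves for spatial models. The data are vectors
$$y_i=\mu(t_i,x_i)+\epsilon_i,\qquad i=1,\dots,N .$$
The $(t_i,x_i)$ are independent and uniform on $[0,T]\times\omega$, where $\omega$ is the observed region. For an ODE, $\omega$ is a single point. Integrals over $\omega$ are taken against the uniform probability measure.

We assume of $\mu$ only that it is measurable and $|\mu|\le B$. Given the design, the vector of all errors has mean zero and a covariance matrix of operator norm at most $\sigma^2$. The errors may therefore be correlated or heavy tailed. We put $n=N/T$ and suppose that $n\ge2$.

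Fix starting times $s_1,\dots,s_J\in[0,T-1]$; the windows may overlap. A *candidate* $\lambda$ consists of a parameter $\theta_\lambda$ and $J$ starting states. Let $F_j^\lambda(t,x)$, $0\le t\le1$, be the observed part of the solution from the $j$th state. For a continuous weight $w:(0,1]\to(0,1]$, define
$$\mathrm{FPE}(\lambda)=\frac1{Jn}\sum_{j=1}^J\ \sum_{s_j<t_i\le s_j+1}w(t_i-s_j)\,\big|y_i-F_j^\lambda(t_i-s_j,x_i)\big|^2. \tag{1}$$
With $w=1$ this is the usual criterion, normalized by expected rather than observed counts. Write $\|v\|_w^2=\int_0^1\!\int_\omega w(t)|v|^2$ and
$$L(\lambda)^2=\frac1J\sum_j\|F_j^\lambda-\mu(s_j+\cdot,\cdot)\|_w^2,\qquad D(\lambda,\lambda')^2=\frac1J\sum_j\|F_j^\lambda-F_j^{\lambda'}\|_w^2 .$$
An unlimited independent validation sample would rank the candidates by $L$. Note that $D(\lambda,\lambda')\le L(\lambda)+L(\lambda')$.

Each section specifies which candidates are *admissible*. A *family* $\Lambda$ is any nonempty set of admissible candidates, and may depend on the data in any way. We let $\hat\lambda$ be any member with $\mathrm{FPE}(\hat\lambda)\le\inf_\Lambda\mathrm{FPE}+1/n$.

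The model is *exact* if $L(\lambda_0)=0$ for some admissible $\lambda_0$, whose parameter we call $\theta_0$. Identifiability is measured by $\kappa(\lambda)\in[0,\infty]$, the smallest constant such that
$$|\theta_{\lambda'}-\theta_\lambda|\le\kappa(\lambda)D(\lambda,\lambda')\quad\text{for all admissible }\lambda'.$$
If the parameter is known, $\kappa=0$. Constants $c,C>0$ may depend on the model, the horizon, $\omega$, $w$, $B$ and $\sigma$. In the upper bounds they never depend on $N$, $T$, $J$, $\mu$ or $\Lambda$.

The quantity to control is
$$Z(\lambda,\lambda')=\mathrm{FPE}(\lambda)-\mathrm{FPE}(\lambda')-L(\lambda)^2+L(\lambda')^2 .$$
If $\lambda\in\Lambda$, $\xi\ge n^{-1/2}$ and $\kappa\ge0$, then
$$|Z(\hat\lambda,\lambda)|\le(1+\kappa)\xi\{L(\hat\lambda)+L(\lambda)\}+\xi^2\quad\Longrightarrow\quad L(\hat\lambda)\le L(\lambda)+(3+\kappa)\xi. \tag{2}$$
This is trivial if $L(\hat\lambda)+L(\lambda)\le\xi$. Otherwise, divide $L(\hat\lambda)^2-L(\lambda)^2\le|Z|+1/n$ by $L(\hat\lambda)+L(\lambda)$.

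Write $Z=J^{-1}\sum_jZ_j$, and let $Z_j(I)$ be the part of $Z_j$ that comes from lead times in an interval $I$.

**Lemma 2.1.** *Suppose that $w\le W$ on $I$. Let $\mathcal H$ be a separable Hilbert space of continuous functions on a set containing $I\times\omega$, with $\sup|v|^2\le A\|v\|_{\mathcal H}^2$. For each $j$ there is a random variable $\zeta$ with $E\zeta^2\le CW^2A|I|/n$ such that, for all pairs of forecasts $F,F'$ for which the norms are finite,*
$$|Z_j(I)|\le\zeta\,\big(\|F-F'\|_{\mathcal H}+\big\||F|^2-|F'|^2\big\|_{\mathcal H}\big).$$

*Proof.* When $t_i-s_j\in I$, let $K_i$ be $w(t_i-s_j)$ times the representer of evaluation at $(t_i-s_j,x_i)$. Otherwise let $K_i=0$. Then $\sum_iE\|K_i\|^2\le nW^2A|I|$.

Let $U$ and $V$ be $n^{-1}\sum K_i$ and $n^{-1}\sum y_iK_i$, each minus its expectation. Expanding the squares gives
$$Z_j(I)=\langle U,|F|^2-|F'|^2\rangle-2\langle V,F-F'\rangle .$$
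Both $U$ and the part of $V$ due to $\mu$ are centered sums of independent terms, so their second moments are at most $Cn^{-2}\sum E\|K_i\|^2$.

For each component of the errors, the conditional second moment of $\sum\epsilon_iK_i$ is the trace of the product of its covariance matrix and the Gram matrix of the $K_i$. This is at most $\sigma^2\sum\|K_i\|^2$. Take $\zeta=\|U\|+2\|V\|$. ∎

Now consider $\dot u=f(u,\theta)$, with observed part $H(u)$.

**Theorem 2.2.** *Let $f$ and $H$ be real analytic. Let $\mathcal K$ be a compact set of parameters and starting states from which solutions exist on $[0,1]$. Call a candidate admissible if it lies in $\mathcal K$ in every window. For any weight, including $w=1$, there is a random variable $\xi$ with $E\xi^2\le C/n$ such that, for every family $\Lambda$,*
$$L(\hat\lambda)\le\inf_{\lambda\in\Lambda}L(\lambda)+3\xi .$$

*Proof.* Let $z(t)$ be a component of the difference of two forecasts. As a function of $t$ and of the two points of $\mathcal K$, it is analytic near $[0,1]\times\mathcal K^2$. The ring of analytic germs at a point is Noetherian, so the ideals $(z)\subset(z,\partial_tz)\subset\cdots$ stabilize.

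Near each point we therefore have $\partial_t^kz=\sum_{l<k}b_l\,\partial_t^lz$ for some $k$ and analytic $b_l$. Differentiating gives such a relation for every larger $k$. By compactness, there is a single $k\ge2$ such that $\|z\|_{C^k}\le C\|z\|_{C^{k-1}}$ for all differences $z$.

The embedding $C^k[0,1]\subset C^{k-1}[0,1]$ is compact. Ehrling's lemma thus gives $\|z\|_{C^{k-1}}\le\varepsilon\|z\|_{C^k}+C_\varepsilon\|z\|_w$ for every $\varepsilon>0$. Taking $\varepsilon$ small yields $\|z\|_{C^1}\le C\|z\|_w$.

Forecasts are uniformly bounded in $C^1$, and $|F|^2-|F'|^2=(F-F')\cdot(F+F')$. Lemma 2.1 with $\mathcal H=H^1(0,1)$ now gives $|Z_j|\le\xi_j\|F_j^\lambda-F_j^{\lambda'}\|_w$, with $E\xi_j^2\le C/n$. Put $\xi^2=n^{-1}+J^{-1}\sum\xi_j^2$. Then $|Z|\le\xi D$ by the Cauchy–Schwarz inequality, and (2) applies with $\kappa=0$. ∎

We add three notes.

1. Suppose the model is exact, $\kappa(\lambda_0)$ stays bounded, and $\Lambda$ contains a candidate with $L=O_p(n^{-1/2})$. A root-$n$ consistent least squares fit, the limit of profiling with a large penalty (Qi and Zhao, 2010), is one such candidate. Then $\theta_{\hat\lambda}$ is root-$n$ consistent, however the other candidates behave.

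2. Linear extrapolation is the case $\ddot u=0$. The theorem concerns forecast loss, not the error of the smooth itself, so it does not conflict with the negative findings of Hooker and Ellner (2010) for bandwidth selection.

3. Baraud, Giraud, and Huet (2014) select among arbitrary estimators in Gaussian regression, using approximating linear spaces and a penalty. Here the flow does the work of those spaces. McGoff and Nobel (2020) relate overfitting by dynamical models to their entropy. The use of Noetherianity to compare norms in analytic families is known; see Roytwarf and Yomdin (1997).

## 3 FPE and Parabolic Equations

Xun, Cao, Mallick, Maity, and Carroll (2013) extended profiling to partial differential equations, and physics-informed regression uses similar penalties (Doumèche, 2026). To compare such fits by FPE we need a different argument, since the forecasts no longer form a finite-dimensional family.

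On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge1$, consider the system
$$\partial_tu=\nu_\theta\Delta u+\Pi\{f_\theta(x,u)+\operatorname{div}g_\theta(x,u)\}. \tag{3}$$
The parameter lies in a compact convex set $\Theta$. The matrix $\nu_\theta$ is diagonal with positive entries, and $\nu,f,g$ are smooth and affine in $\theta$. There are two cases.

- $\Pi$ is the identity. This covers reaction–diffusion systems, with or without advection.
- $\Pi$ is the Leray projection, $d\ge2$, $\nu_\theta$ is scalar, and states are divergence free. This covers the Navier–Stokes equations.

A solution is *admissible* if it is a mild solution on $[0,1]$ with $|u|\le B$. A candidate is admissible if all its $J$ solutions are, which is checked in the course of computing (1). The starting states need only be measurable. As is standard, bounded mild solutions are smooth for $t>0$.

Define
$$r_n=\begin{cases}n^{-2(\beta+1)/(d+2)},&0\le\beta<d/2,\\ n^{-1}\log n,&\beta=d/2,\\ n^{-1},&\beta>d/2.\end{cases}$$

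**Theorem 3.1.** *Let all components of (3) be observed on $\omega=\mathbb T^d$, and let $w(t)=t^\beta$. There is a random variable $\xi$ with $E\xi^2\le Cr_n$ such that, for all admissible $\lambda,\lambda'$,*
$$|Z(\lambda,\lambda')|\le\xi\{D(\lambda,\lambda')+|\theta_\lambda-\theta_{\lambda'}|\}+\xi^2, \tag{4}$$
*and, for every family $\Lambda$,*
$$L(\hat\lambda)\le\inf_{\lambda\in\Lambda}\big[L(\lambda)+\{3+\kappa(\lambda)\}\xi\big]. \tag{5}$$
*If the model is exact, $\kappa(\lambda)$ may be replaced by $\kappa(\lambda_0)$.*

The proof rests on one property of the flow. The smoothness of the difference of two forecasts is controlled by its own size at a slightly earlier time, whatever the starting states were.

We use two standard tools. First, let $S(t)=e^{t\nu_\theta\Delta}$ and $p\in\{2,\infty\}$. If $v$ has Fourier support in an annulus of radius comparable to $R$, then
$$\|S(t)v\|_p+\|S(t)\Pi v\|_p\le Ce^{-ctR^2}\|v\|_p$$
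(Bahouri, Chemin, and Danchin, 2011, Section 2.1). Summing over dyadic annuli shows that, for $t\le1$,
$$\nabla S(t),\quad S(t)\Pi,\quad S(t)\Pi\operatorname{div}\quad\text{have norm at most }Ct^{-1/2}\text{ on }L^p. \tag{6}$$

Second, let $M$ and $a$ be nonnegative and integrable on an interval that starts at $s$ and has length at most one. The singular Gronwall inequality (Henry, 1981, Lemma 7.1.1) states that
$$M(t)\le a(t)+C\!\int_s^t\!\frac{M(r)\,dr}{\sqrt{t-r}}\ \text{ for all }t\quad\Longrightarrow\quad M(t)\le a(t)+C'\!\int_s^t\!\frac{a(r)\,dr}{\sqrt{t-r}}. \tag{7}$$

Write $|v|_{k,p,\tau}=\sum_{|\alpha|\le k}\tau^{|\alpha|/2}\|\partial^\alpha v\|_p$ for the scaled spatial Sobolev norm. For admissible solutions $u,u'$ with parameters $\theta,\theta'$, we put $z=u-u'$ and $\delta=|\theta-\theta'|$.

**Lemma 3.2.** *For each $k$ there is a $C$ such that, for $0\le s<t\le1$, $\tau=t-s$ and $p\in\{2,\infty\}$,*
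$$|u(t)|_{k,\infty,\tau}+\tau|\partial_tu(t)|_{k,\infty,\tau}\le C, \tag{8}$$
$$|z(t)|_{k,p,\tau}+\tau|\partial_tz(t)|_{k,p,\tau}\le C(\|z(s)\|_p+\delta). \tag{9}$$

*Proof.* We first bound the spatial derivatives, by induction on $k$. For $u$, the case $k=0$ is admissibility.

Let $s'=s+\tau/2$ and $M(r)=|u(r)|_{k,\infty,\tau}$. On $[s',t]$ the norms of order $k-1$ are bounded by induction. The chain rule therefore bounds the order $k$ norms of $f_\theta(\cdot,u)$ and $g_\theta(\cdot,u)$ by $C(1+M)$. Duhamel's formula from $s'$, together with (6), gives
$$M(r)\le C\sqrt{\frac{\tau}{r-s'}}+C\int_{s'}^r\frac{1+M(r')}{\sqrt{r-r'}}\,dr' .$$
Hence $M(t)\le C$ by (7).

The difference satisfies
$$\partial_tz=\nu_\theta\Delta z+\operatorname{div}\{(\nu_\theta-\nu_{\theta'})\nabla u'\}+\Pi\{A_1z+b_1+\operatorname{div}(A_2z+b_2)\}. \tag{10}$$
Here $A_1=\int_0^1\partial_uf_\theta(x,u'+az)\,da$ and $b_1=f_\theta(x,u')-f_{\theta'}(x,u')$, and $A_2,b_2$ are defined in the same way from $g$. By the bounds just proved, the scaled norms of the $A_i$ are at most $C$ and those of the $b_i$ are at most $C\delta$. Also $\|\nabla u'(r)\|_\infty\le C(r-s)^{-1/2}$. Thus
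$$\|z(t)\|_p\le C\|z(s)\|_p+C\int_s^t\frac{\|z(r)\|_p+\delta(r-s)^{-1/2}}{\sqrt{t-r}}\,dr,$$
and (7) gives the case $k=0$.

For the induction step, put $M(r)=|z(r)|_{k,p,\tau}$ and restart at $s'$:
$$M(r)\le C(\|z(s)\|_p+\delta)\sqrt{\frac{\tau}{r-s'}}+C\int_{s'}^r\frac{M(r')+\delta\tau^{-1/2}}{\sqrt{r-r'}}\,dr' .$$
Again (7) gives the required bound.

For the time derivatives, use the identity $v=S(\tau)v-\int_0^\tau S(r)\nu_\theta\Delta v\,dr$. With (6), it shows that the $|\cdot|_{k,p,\tau}$ norms of $\Pi v$ and $\Pi\operatorname{div}v$ are at most $C\tau^{-1/2}|v|_{k+2,p,\tau}$. The remaining bounds follow from (3), (10) and the spatial bounds of order $k+2$. ∎

*Proof of Theorem 3.1.* Fix a window and an integer $k>d/2$. For $\tau=1,\frac12,\frac14,\dots$, let $I_\tau=(\tau/2,\tau]$ and define the Hilbert norm
$$\|v\|_{(\tau)}^2=\sum_{|\alpha|\le k}\tau^{|\alpha|}\int_{I_\tau}\int_{\mathbb T^d}\big(|\partial^\alpha v|^2+\tau^2|\partial^\alpha\partial_tv|^2\big).$$
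The Sobolev inequalities in time and in space, rescaled, give $\sup|v|^2\le C\tau^{-1-d/2}\|v\|_{(\tau)}^2$. Lemma 2.1 therefore supplies variables $\zeta_\tau$ with
$$E\zeta_\tau^2\le C\tau^{2\beta-d/2}/n .$$

Apply Lemma 3.2 with $t\in I_\tau$ and $s\in I_{\tau/4}$, and average over $s$. With the product rule this gives
$$\|z\|_{(\tau)}^2+\|z\cdot(u+u')\|_{(\tau)}^2\le C\tau^{-\beta}m_\tau^2,\qquad m_\tau^2=\int_{I_{\tau/4}}w(s)\big(\|z(s)\|_2^2+\delta^2\big)\,ds .$$
The intervals $I_{\tau/4}$ are disjoint, so $\sum m_\tau^2\le\|z\|_w^2+\delta^2$.

Let $\tau_n=n^{-2/(d+2)}$. By the Cauchy–Schwarz inequality,
$$\sum_{\tau\ge\tau_n}|Z_j(I_\tau)|\le\xi_j(\|z\|_w^2+\delta^2)^{1/2},\qquad \xi_j^2=C\sum_{\tau\ge\tau_n}\tau^{-\beta}\zeta_\tau^2,$$
and
$$E\xi_j^2\le\frac Cn\sum_{\tau\ge\tau_n}\tau^{\beta-d/2}\le Cr_n .$$

The remaining lead times are at most $\tau_n$. Since forecasts are bounded by $B$, their contribution to $|Z_j|$ is at most
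$$V_j=C\tau_n^{\beta+1}+\frac{C\tau_n^\beta}n\sum_{s_j<t_i\le s_j+\tau_n}(1+|y_i|),$$
and $EV_j\le C\tau_n^{\beta+1}\le Cr_n$.

Put $\xi^2=n^{-1}+J^{-1}\sum_j(\xi_j^2+V_j)$. Averaging over windows and using the Cauchy–Schwarz inequality gives (4).

Finally, $|\theta_{\hat\lambda}-\theta_\lambda|\le\kappa\{L(\hat\lambda)+L(\lambda)\}$ holds with $\kappa=\kappa(\lambda)$. In an exact model $L=D(\cdot,\lambda_0)$, so it also holds with $\kappa=\kappa(\lambda_0)$. Now apply (2). ∎

We add two notes.

1. Finiteness of $\kappa$ reduces to the rank condition of gradient matching. Write the right side of (3) as $G_\theta(u)=G_0(u)+\sum_a\theta_aG_a(u)$. Suppose the fields $G_a(u)$ are linearly independent on $(0,1)\times\omega$ for one of the solutions $u$ of $\lambda$. Choose smooth, compactly supported test fields dual to them, and pair these with
$$\sum_a(\theta'_a-\theta_a)G_a(u)=\partial_t(u'-u)-\{G_{\theta'}(u')-G_{\theta'}(u)\}.$$
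Integration by parts bounds $|\theta'-\theta|$ by a multiple of $\|u'-u\|_w$, so $\kappa(\lambda)<\infty$. When $\Pi$ is the identity, the argument is local and applies to any open $\omega$.

2. Some smoothing is necessary. Take the transport equation $\partial_tu+\partial_xu=0$, with one window and $\mu=0$. Consider the starting state that equals $y_i$, truncated to $[-B,B]$, very near each point $x_i-t_i$, and equals $B$ elsewhere. It beats the truth under every weight, although $L^2$ is close to $B^2\int w$.

## 4 Lower Bounds and Overfitting

In this section $J=T=1$, the errors are independent $N(0,\sigma^2I)$ with $\sigma>0$, and the setting is otherwise that of Theorem 3.1. Fix any equation of the form (3) and any solution $u^0$, with parameter $\theta_0$, such that $\sup|u^0|<B$.

By local existence in $L^\infty$ and (9) with $p=\infty$, all parameters near $\theta_0$ and all starting states uniformly near $u^0(0)$ give admissible solutions.

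**Theorem 4.1.** *For every $\beta\ge0$ and every small $\eta_0>0$ there is a $c>0$ such that, for large $n$ and every estimator $\hat u$,*
$$\sup E\|\hat u-u\|_w^2\ge c\,r_n .$$
*The supremum is over true means $\mu=u$ that solve (3) with the known parameter $\theta_0$ and satisfy $\|u(0)-u^0(0)\|_\infty\le\eta_0$.*

Any rule for selecting from the family of all admissible candidates is such an estimator, and for that family $\inf L=0$. No selection rule can therefore improve the order of the remainder in (5).

The loss in Theorem 4.1 changes with $\beta$. The next result shows that the weight also matters for the error in $\theta$, which is measured in the same way for every $\beta$.

**Theorem 4.2.** *Let $\mu=u^0$, let $\Theta$ contain more than one point, and suppose that $0\le\beta<d/2$ and $\beta\le1$. For large $n$ there is a data-dependent admissible candidate $\lambda_1$ with*
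$$|\theta_{\lambda_1}-\theta_0|\ge c\,n^{-(\beta+1)/(d+2)}$$
*that FPE selects from the family $\{\lambda_0,\lambda_1\}$ with probability tending to one.*

This covers the unweighted criterion in every dimension, and all $\beta<d/2$ when $d\le2$. Both proofs use perturbations that are visible only at short lead times. Put
$$e_\tau(t)=e^{-ct/\tau}+\tau(t+\tau)^{-1/2}.$$
Direct integration gives
$$\int_0^1t^\beta e_\tau(t)^2\,dt\le C\tau^{\beta+1}\qquad\text{for }0\le\beta\le1. \tag{11}$$

**Lemma 4.3.** *For all sufficiently small $\tau=4^{-l}$, with $K=\tau^{-d/2}$, there is a set $\mathcal A_\tau$ of states bounded by one, with $cK\le\log|\mathcal A_\tau|\le K$, that has the following property. Let $u,u'$ be admissible with the same parameter. Let $z(0)$ equal $\eta a$ or $\eta(a-a')$, where $\eta>0$ and $a\ne a'$ belong to $\mathcal A_\tau$. Then $\|z(t)\|_\infty\le C\eta e_\tau(t)$. In the second case, $\|z(t)\|_2\ge c\eta$ for $t\in I_\tau$.*

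*Proof.* Take the $K$ periodized Meyer wavelets $\psi_k$ of level $l$ that oscillate in the first coordinate only (Giné and Nickl, 2016, Chapter 4). They are orthonormal and satisfy $\sum_k|\psi_k|\le C\sqrt K$. Their frequencies have length at most $C\tau^{-1/2}$, and first coordinate at least $c\tau^{-1/2}$ in absolute value.

By the Varshamov–Gilbert bound, there are at least $e^{cK}$ sign vectors $\varsigma$ at mutual Hamming distance at least $K/8$. For each, form $v=K^{-1/2}\sum\varsigma_k\psi_k$. Let $a=c(v,0,\dots,0)$, or $a=c\sqrt\tau(\partial_2v,-\partial_1v,0,\dots,0)$ in the divergence-free case. The Bernstein and Parseval relations give $\|a\|_\infty\le1$ and $\|a-a'\|_2\ge c$.

The Fourier support gives $\|S(t)z(0)\|_\infty\le C\eta e^{-ct/\tau}$. Let $M(t)=\|z(t)-S(t)z(0)\|_\infty$. By (6) and (10),
$$M(t)\le C\int_0^t\frac{\eta e^{-cr/\tau}+M(r)}{\sqrt{t-r}}\,dr .$$
The first part of the integral is at most $C\eta\tau(t+\tau)^{-1/2}$. By (7), $M(t)$ obeys a bound of the same form, which proves the first claim.

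For the second claim, on $I_\tau$ we have $\|S(t)z(0)\|_2\ge c\|z(0)\|_2\ge c\eta$, while $M(t)\le C\eta\sqrt\tau$. ∎

*Proof of Theorem 4.1.* Fix a small $\tau_0$. For the scales $\tau=4^{-l}\in[\tau_n,\tau_0]$, put
$$\eta_\tau=\eta\{\tau^{-d/2}/(n\tau)\}^{1/2}=\eta(\tau_n/\tau)^{(d+2)/4}.$$
Then $\sum\eta_\tau\le C\eta\le\eta_0$ for small $\eta$. Draw
$$u(0)=u^0(0)+\sum_\tau\eta_\tau a_\tau,$$
with the $a_\tau$ independent and uniform on $\mathcal A_\tau$.

Fix $\tau$ and condition on the other scales. By Lemma 4.3 and (11) with $\beta=0$, the Kullback–Leibler divergence between two choices of $a_\tau$ is
$$\frac n{2\sigma^2}\int_0^1\|z(t)\|_2^2\,dt\le Cn\eta_\tau^2\tau=C\eta^2\tau^{-d/2}.$$
For small $\eta$ and $\tau_0$, Fano's inequality shows that any guess of $a_\tau$ is wrong with probability at least $1/2$.

Distinct choices satisfy $\int_{I_\tau}w\|z\|_2^2\ge c\eta_\tau^2\tau^{\beta+1}$. Guessing the choice whose solution is nearest to $\hat u$ on $I_\tau$, we conclude that
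$$E\int_{I_\tau}w\,\|\hat u-u\|_2^2\,dt\ge c\eta_\tau^2\tau^{\beta+1}=c\eta^2\tau^{\beta-d/2}/n .$$
The $I_\tau$ are disjoint. Summing over $\tau$ bounds the Bayes risk below by $cr_n$. ∎

*Proof of Theorem 4.2.* Choose $\tau=4^{-l}\in[R\tau_n,4R\tau_n)$, where $R$ is a large constant. With $K=\tau^{-d/2}$ we have $RK\le n\tau\le C_RK$. Since $\beta<d/2$, also $n\tau^{\beta+1}\to\infty$.

Take $\theta_1\in\Theta$ with $|\theta_1-\theta_0|=\eta\tau^{(\beta+1)/2}$. For $a\in\mathcal A_\tau$, let $u^0+z_a$ be the solution with parameter $\theta_1$ started at $u^0(0)+\eta a$. By Lemma 4.3 and (9),
$$|z_a(t,x)|\le b(t):=C\eta\{e_\tau(t)+\tau^{(\beta+1)/2}\}.$$
The FPE of the truth exceeds that of this candidate by at least $2X_a-Q$, where
$$X_a=\frac1n\sum_iw(t_i)\,\epsilon_i\cdot z_a(t_i,x_i),\qquad Q=\frac1n\sum_iw(t_i)b(t_i)^2 .$$
By (11), $EQ\le C\eta^2\tau^{\beta+1}$. As $b$ is bounded, $\operatorname{Var}Q\le C\tau^{\beta+1}/n=o(\tau^{2\beta+2})$. Hence $Q\le C\eta^2\tau^{\beta+1}$ with probability tending to one.

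For $a\neq a'$, consider
$$\eta^{-2}\sum_i1\{t_i\in I_\tau\}\,|z_a-z_{a'}|^2(t_i,x_i).$$
By Lemma 4.3 its terms are bounded and its mean is at least $cn\tau$. The terms are independent, so Chernoff's bound shows that it falls below half its mean with probability at most $e^{-cn\tau}$. There are at most $e^{2K}$ pairs. For large $R$, with probability tending to one, none of them falls below.

Condition on a design for which both events hold. The $X_a$ are jointly Gaussian, with $\operatorname{Var}(X_a-X_{a'})\ge c\eta^2\tau^{2\beta+1}/n$. Sudakov's inequality gives
$$E\max_aX_a\ge c\eta\,\tau^\beta(\tau K/n)^{1/2}\ge c_R\,\eta\,\tau^{\beta+1}.$$
The Gaussian Poincaré inequality gives
$$\operatorname{Var}\max_aX_a\le\max_a\operatorname{Var}X_a\le\sigma^2Q/n=o(\tau^{2\beta+2}).$$
For small fixed $\eta$, it follows that $2\max_aX_a-Q\ge c\tau^{\beta+1}>1/n$ with probability tending to one. Let $\lambda_1$ be the candidate that maximizes $X_a$. ∎

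## 5 Observation on a Small Region and Data Assimilation

We return to the general design and errors of Section 2. Let $\omega$ now be any nonempty open subset of $\mathbb T^d$, and let the observed part of a solution be $Hu$ for a fixed matrix $H$.

Call the system *observable with exponent* $\gamma>0$ if, for each $q\in(0,1)$, there is a $C$ such that all pairs of admissible solutions satisfy
$$\|z(t)\|_2^2\le C\exp(Ct^{-\gamma})\Big(\int_{qt}^t\int_\omega|Hz|^2+\delta^2\Big),\qquad0<t\le1. \tag{12}$$
Such inequalities, and weights that vanish exponentially fast at an endpoint, come from control theory (Fursikov and Imanuvilov, 1996). Puel (2009) used them in deterministic data assimilation to recover a final state without recovering the initial one.

**Theorem 5.1.** *(a) If the system is observable with exponent $\gamma$, and $w(t)=\exp(-t^{-\rho})$ with $\rho>\gamma$, then all conclusions of Theorem 3.1 hold with $E\xi^2\le C/n$.*

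*(b) If $\Pi$ and $H$ are identities, the system is observable with exponent $1$ from every nonempty open $\omega$.*

For reaction–diffusion systems with all components measured, the single weight $\exp(-t^{-2})$ thus works for every equation, dimension and region.

*Proof.* (a) Choose $q$ with $q^{-3\rho}=3/2$, so that $w(q^3\tau)=w(\tau)^{3/2}$. Divide each window into the intervals $(q\tau,\tau]$, for $\tau=1,q,q^2,\dots$, and define $\|\cdot\|_{(\tau)}$ on them as before. Lemma 2.1 gives
$$E\zeta_\tau^2\le Cw(\tau)^2\tau^{-d/2}/n .$$
Apply Lemma 3.2 from time $q^2\tau$, and then apply (12) at that time. This gives
$$\|Hz\|_{(\tau)}^2+\|Hz\cdot H(u+u')\|_{(\tau)}^2\le C\exp(C\tau^{-\gamma})\,w(\tau)^{-3/2}\big(\|Hz\|_w^2+\delta^2\big).$$
Hence $|Z_j|\le\xi_j(\|Hz\|_w^2+\delta^2)^{1/2}$, where
$$\xi_j=C\sum_\tau\exp(C\tau^{-\gamma})\,w(\tau)^{-3/4}\zeta_\tau .$$
By Minkowski's inequality and $\rho>\gamma$,
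$$(E\xi_j^2)^{1/2}\le\frac C{\sqrt n}\sum_\tau\tau^{-d/4}\exp\big(C\tau^{-\gamma}-\tfrac14\tau^{-\rho}\big)\le\frac C{\sqrt n}.$$
The proof now ends as for Theorem 3.1.

(b) Lift $z$ to a periodic function on $\mathbb R^d$. Let $\mathcal Q$ be a closed unit cube containing a ball $\omega'$ that projects into $\omega$, and let $\Omega$ be an open ball containing $\mathcal Q$.

We use the Carleman estimate of Fursikov and Imanuvilov (1996), as given in Fernández-Cara and Guerrero (2006, Lemma 1.3). There are a constant $C$ and a continuous positive function $a$ on $\bar\Omega$, maximal exactly on $\partial\Omega$, with the following property. For $0<\ell\le1$, $R\ge C$ and $\phi(r)=R\ell/\{r(\ell-r)\}$, every smooth $v$ vanishing on $\partial\Omega$ satisfies
$$\int_0^\ell\!\!\int_\Omega e^{-2a\phi}\big(\phi|\nabla v|^2+\phi^3v^2\big)\le C\int_0^\ell\!\!\int_\Omega e^{-2a\phi}|\partial_rv-\nu\Delta v|^2+C\int_0^\ell\!\!\int_{\omega'}e^{-2a\phi}\phi^3v^2. \tag{13}$$
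Rescaling time shows that this holds uniformly for $\nu$ in a compact subset of $(0,\infty)$.

Let $U=\{a\le\max_{\mathcal Q}a\}$, a compact subset of $\Omega$ containing $\mathcal Q$. Take $\chi\in C_c^\infty(\Omega)$ equal to one near $U$. On the time interval $[qt,t]$, (8) and (10) give
$$|(\partial_r-\nu_\theta\Delta)(\chi z)|\le C\big(|\nabla z|+t^{-1/2}|z|+\delta/t\big).$$
Apply (13) on this interval, with $\ell=(1-q)t$, to each component of $\chi z$, and add the results.

At each time, the weight $e^{-2a\phi}$ outside $U$ is no larger than its minimum on $\mathcal Q$. By periodicity, the weighted integral of $|\nabla z|^2+t^{-1}|z|^2$ over $\Omega$ is therefore at most $C$ times that over $U$. Since $\phi\ge4R/t$, the left side of (13) absorbs this term when $R$ is a large constant.

Next, $e^{-2a\phi}\phi^3\le C$ everywhere, and $e^{-2a\phi}\ge e^{-C/t}$ on the middle third of the interval. So the integral of $\|z(r)\|_2^2$ over the middle third is at most
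$$Ce^{C/t}\Big(\int_{qt}^t\int_\omega|z|^2+\delta^2\Big).$$
Finally, (9) with $k=0$ carries this bound forward to time $t$. Powers of $1/t$ are absorbed in the exponential, which gives (12) with $\gamma=1$. ∎

The family $\Lambda$ may contain every admissible candidate. FPE then becomes a method of estimation.

**Corollary 5.2.** *Let $J=T=1$, let the model be exact with solution $u$, and let $\Lambda$ consist of all admissible candidates. Assume the setting of Theorem 3.1 with $\beta>d/2$, or that of Theorem 5.1(a). For every $t_0\in(0,1]$ and every $k$, the selected parameter $\hat\theta$ and solution $\hat u$ satisfy*
$$E\Big[|\hat\theta-\theta_0|^2+\sup_{t_0\le t\le1}\|\hat u(t)-u(t)\|_{C^k(\mathbb T^d)}^2\Big]\le\frac{C_{k,t_0}\{1+\kappa(\lambda_0)\}^4}{n}.$$
*If $\theta$ is known, the bound is uniform over all admissible $u$.*

*Proof.* Write $\kappa=\kappa(\lambda_0)$. By (5), $L(\hat\lambda)\le(3+\kappa)\xi$, and by definition $\delta=|\hat\theta-\theta_0|\le\kappa L(\hat\lambda)$.

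In the first setting, average (9) over $s\in[t_0/8,t_0/4]$. In the second, use (12). Either way,
$$\|(\hat u-u)(t_0/2)\|_2\le C\{L(\hat\lambda)+\delta\}.$$
Now apply (9) from time $t_0/2$, followed by the Sobolev embedding. ∎

The closest results we know are Bayesian. Nickl and Titi (2024) proved posterior consistency for the two-dimensional Navier–Stokes equations, and showed that the initial state can in general be recovered only at a logarithmic rate. Nickl (2024) and Konen and Nickl (2025) obtained root-$n$ rates at positive times, with Gaussian limits, for reaction–diffusion and two-dimensional Navier–Stokes equations respectively.

Those root-$n$ theorems assume a known equation, a smooth initial state, a suitable Gaussian prior, Gaussian errors and observation over the whole domain. Corollary 5.2 obtains the rate without the first four assumptions, and for reaction–diffusion systems without any of the five. It does not provide their limit distributions or efficiency statements.

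We close with two notes on scope.

1. Observability is close to necessary. Suppose that $\theta$ is known, the errors are independent and Gaussian, and some estimator based on data in $(qt,t)\times\omega$ has mean squared error at most $C/n$ for $u(t)$, uniformly over admissible solutions. Two solutions at observed distance $\varepsilon$ have bounded Kullback–Leibler divergence when $n\asymp\varepsilon^{-2}$. Le Cam's two-point bound then gives $\|z(t)\|_2\le C\varepsilon$. Condition (12) adds only a limit on how fast this constant grows as $t\to0$. We have not verified (12) for hidden components, or for the Navier–Stokes equations on a proper subregion.

2. The constants $C$ in the oracle inequalities do not depend on the length of the record, but they can grow quickly with the horizon and with $B$. Selecting from a finite list of fits requires only forward solves. Corollary 5.2 requires an approximate global minimum, and we make no claim about the cost of finding one.
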